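# A Little Depth Is Not Enough: State Tracking with Softmax Transformers Takes Log-Squared Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

A looped transformer with fixed weights can recognize any regular language in depth $O(\log n)$, provided its attention is idealized as hard. We determine how much depth state tracking takes when attention is an ordinary softmax. For multiplying $n$ elements of a nontrivial finite group, the answer is $\Theta(\log n)$ if the group is solvable and $\Theta(\log^2 n)$ if it is not. No complexity conjecture is used. On the standard $A_5$ benchmark, one fixed transformer succeeds on every input at depth $O(\log^2 n)$, while every fixed transformer of depth $o(\log^2 n)$ is asymptotically at chance on random inputs. The lower bound allows rotary encodings, sliding windows, recency biases, padding, and polynomially long sampled chains of thought. It also extends to a tight tradeoff between depth and the size of the layers and weights. Thus the context length over which a softmax transformer can track a non-solvable group grows with depth $d$ as $2^{\Theta(\sqrt d)}$.

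## 1 Introduction

State tracking has become a standard test of sequential reasoning in transformers. Its canonical hard instance is multiplication in a non-solvable group such as $A_5$ (Barrington, 1989; Liu et al., 2023; Merrill et al., 2024). Fixed-depth, log-precision transformers cannot solve this problem unless $\mathsf{TC}^0=\mathsf{NC}^1$. Under the same conjecture, solvability marks the exact limit of fixed-depth averaging-hard attention (Petty et al., 2026).

Merrill and Sabharwal (2025) showed that repeating one block of layers $O(\log n)$ times removes the obstacle, and their experiments suggest that logarithmic depth is also necessary. Their construction, however, takes the attention temperature to zero and omits the stabilizing constant in layer-norm. Looped models used in practice (Geiping et al., 2025) do neither. This leaves two questions:

1. **Sufficiency:** Does logarithmic depth still suffice for a transformer with fixed weights and ordinary softmax attention?
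2. **Necessity:** Can one prove, without a conjecture, that non-solvable groups take more depth than solvable ones, and find how much more?

We answer both. For transformers with fixed weights, the required depth is as follows.

| | Nontrivial solvable group | Non-solvable group |
|---|---|---|
| Hard attention (prior work) | $O(1)$ | $O(\log n)$; unbounded if $\mathsf{TC}^0\ne\mathsf{NC}^1$ |
| **Softmax attention (this work)** | $\Theta(\log n)$ | $\Theta(\log^2 n)$ |

The two logarithms have different sources. Softmax attention dilutes each token by a factor of about $n$, and undoing this takes $\Theta(\log n)$ layers. A non-solvable group forces the model to pay this cost $\Theta(\log n)$ times in succession. Our main technical contribution is to show that no choice of weights can overlap these costs (Theorem 2). The matching construction (Theorem 1) replaces the usual binary tree by an algorithm that only counts.

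The result has two interpretations. For **dynamic depth**, it shows that a logarithmic loop schedule eventually fails, and that chain of thought cannot compensate (Corollary 2.4). For **fixed depth**, it shows that squaring the context length requires the depth to grow about fourfold, where the hard-attention construction only doubles it (Corollary 2.3).

## 2 Preliminaries: Universal Softmax Transformers

We use the causal, masked pre-norm architecture of Merrill and Sabharwal (2025), with softmax attention and a layer-norm constant $\varepsilon>0$. Arithmetic is over the reals, and $\log$ has base 2. Every input starts with a beginning-of-sequence (BoS) token.

**Definition 1 (Softmax transformer).** The residual stream $\mathbf h_i$ starts as a token embedding plus an optional positional encoding. Each layer consists of an attention sublayer and a feedforward sublayer. A sublayer with mask $\mathbf m$ reads
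$$\mathbf z_i=\frac{\mathbf m\odot\mathbf h_i}{\sqrt{\|\mathbf m\odot\mathbf h_i\|^2+\varepsilon}}$$
and adds its output to $\mathbf h_i$. A feedforward sublayer outputs $\mathbf U\,\mathsf{ReLU}(\mathbf W\mathbf z_i)$. An attention sublayer outputs a linear function of its heads. Each head computes
$$\frac{\sum_{j\le i}\beta(i-j)\,e^{\mathbf q_i\cdot\mathbf k_j}\,\mathbf v_j}{\sum_{j\le i}\beta(i-j)\,e^{\mathbf q_i\cdot\mathbf k_j}},\qquad \mathbf q_i=\mathbf R_i\mathbf Q\mathbf z_i,\quad \mathbf k_j=\mathbf R_j\mathbf K\mathbf z_j,\quad \mathbf v_j=\mathbf V\mathbf z_j .$$
These vectors lie in $\mathbb R^{m_0}$, where $m_0$ is the *head dimension*. The matrices $\mathbf R_i$ are orthogonal, which allows rotary encodings. A head is either *global*, with $\beta\equiv1$, or *local*, with $\beta(0)=1$ and $\beta\ge0$ decaying exponentially. Sliding windows and linear recency biases give local heads. Output tokens are sampled from the softmax of logits that are linear in the final residual stream.

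A transformer is **universal**, or looped, if its parameters are fixed and its depth grows by repeating a block of layers. Our lower bound needs only the following weaker property.

**Definition 2 (Scale).** A transformer has scale $B\ge2$ if:

1. its model dimension, feedforward width, $1/\varepsilon$, and the absolute values of all parameters and positional encoding entries are at most $B$;
2. every $\mathbf Q$ and $\mathbf K$ has operator norm at most $\sqrt{\ln B}$;
3. every local head satisfies $\beta(s)\le B\theta^{2s}$, where $\theta=1-1/B$.

A universal transformer with bounded positional encodings has a constant scale, however often its block is repeated.

**State tracking.** For a finite group $G$, *tracking $G$* means mapping $x\in G^n$ to $x_1\cdots x_n$. A transformer *solves* the task at length $n$ if it is correct with probability at least $0.99$ on every such input.

The derived series is defined by $G^{(0)}=G$ and $G^{(\ell+1)}=[G^{(\ell)},G^{(\ell)}]$. It stabilizes at a subgroup $G^{(\infty)}$, which is trivial exactly when $G$ is solvable. For $G=A_5$, it is all of $G$.

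## 3 Fixed-Depth Counting Can Thin Out Any Product

Our construction communicates between positions only through prefix counts. We describe it in a small language resembling C-RASP (Yang and Chiang, 2024), with modular tests added.

**Definition 3 (Gadget).** Each position holds a label from a finite set. An *instruction* specifies a set $P$ of labels and a test of the form $c\equiv e\pmod q$ or $c>e$, for constants $e,q$. Every position $i$ applies the test to the number of positions $j\le i$ with a label in $P$. It then updates its label as a function of the old label and the outcome. A *gadget* is a fixed finite sequence of instructions.

Since a position knows its own label, a gadget can also test counts over $j<i$.

**Definition 4 (Rewriting).** A *rewriting* over $G$ is a gadget that, given $x\in G^n$, computes at each position a *frame* $F_i\in G$ and the letter
$$y_i=F_{i-1}x_iF_i^{-1}.$$
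We require $F_0=1$, and $F_i=F_{i-1}$ whenever $x_i=1$.

Telescoping gives
$$x_1\cdots x_i=y_1\cdots y_i\,F_i, \tag{1}$$
so a rewriting reduces tracking $x$ to tracking $y$. Rewritings compose by multiplying their frames.

Let $\mathrm{wt}(x)$ be the number of non-identity letters of $x$. Let $\mathrm{runs}(x)$ be the number of maximal runs of equal letters after identities are deleted. We will reduce the weight of every word by a constant factor, in the spirit of the contraction argument of Grigorchuk (1980). We start with words that have few runs.

**Lemma 1 (Few Runs).** *For every finite group $G$ and $\delta>0$, there are a rewriting and a constant $C$ such that $\mathrm{wt}(y)\le\delta\,\mathrm{wt}(x)+C\,\mathrm{runs}(x)$ for all $x$.*

*Proof.* Write $N=\mathrm{wt}(x)$, $R=\mathrm{runs}(x)$ and $a=|G|-1$. We may assume all three are positive.

*One pass.* Fix $M\ge2$. Divide the non-identity letters into consecutive *phases* of $M$ letters, the last possibly shorter. Assign the $a$ non-identity elements of $G$ to the phases cyclically. At a letter in a phase assigned $g$, set $F_i=g^{c_i}$, where $c_i$ counts the occurrences of $g$ in $x_1,\dots,x_i$. Both $F_i$ and $F_{i-1}$ are determined by modular counts, so this is a rewriting.

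Consider a letter that is not first in its phase. If it equals $g$, it becomes $1$. Otherwise it is conjugated by $g^{c_i}$, and $c_i$ is constant along its run. So if we cut at run boundaries and on both sides of the first letter of each phase, every piece of $y$ is constant. Hence
$$\mathrm{runs}(y)\le R+2\lceil N/M\rceil\le 3R+2N/M .$$
Among any $aM$ consecutive letters of a run, exactly $M-1$ are non-initial letters of phases assigned that run's letter. These all vanish. Thus at least $(M-1)(N/(aM)-R)$ letters vanish, and
$$\mathrm{wt}(y)\le\left(1-\tfrac1{2a}\right)N+MR .$$

*Iteration.* Let $\gamma=1-1/(4a)$. We claim that for every $j$, some rewriting has output weight at most $\gamma^jN+C_jR$. This is trivial for $j=0$. Given the rewriting for $j$, precede it by one pass with $M$ so large that $2C_j/M\le\gamma^j/(4a)$. The output weight is at most
$$\gamma^j\left(1-\tfrac1{2a}\right)N+MR+C_j(3R+2N/M)\le\gamma^{j+1}N+(M+3C_j)R .$$
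Finally, choose $j$ with $\gamma^j\le\delta$. ∎

**Lemma 2 (Thinning).** *For every $k$ and $\delta>0$, there are a rewriting over the symmetric group $S_k$ and a constant $C$ such that $\mathrm{wt}(y)\le\delta\,\mathrm{wt}(x)+C$ for all $x$.*

*Proof.* We use induction on $k$, the case $k=1$ being trivial. The idea is to use the lemma for $S_{k-1}$ to halve the number of runs repeatedly, and then apply Lemma 1.

*Expansion.* The *star at $p$* is the set of transpositions that move $p$. It generates $S_k$. For a constant $b$, write every letter as a product of $b$ factors, each either the identity or in the star at $1$. Expand the identity into identities only. The expanded word has weight $N\le b\,\mathrm{wt}(x)$.

Each real position can simulate its $b$ virtual positions. Indeed, a virtual prefix count is a sum of $b$ counts over earlier real positions and a locally known term. A rewriting of the expanded word gives a rewriting of $x$: keep the last frame in each block and multiply the block's output letters. This does not increase the output weight.

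Call the non-identity letters of the expanded word *live*. Later steps will also create *junk* letters.

*Halving.* Suppose all live letters lie in the star at $p$, and choose $p'\ne p$. Select the live letters other than $(p\;p')$. They all fix $p'$, so they lie in a copy of $S_{k-1}$. Apply the inductive rewriting, with parameters $\delta'$ and $C'$, to the word in which unselected letters are replaced by $1$. Use the resulting frames to rewrite the whole word.

The selected positions now hold at most $\delta'N+C'$ non-identity letters, which we declare junk. Every other letter keeps its status and is conjugated by a frame that fixes $p'$. In particular, the remaining live letters lie in the star at $p'$.

Suppose the subsequence of live letters had $R$ runs. At most $\lceil R/2\rceil$ of them were runs of $(p\;p')$. The frame changes only at selected letters, so it is constant along each of these runs. The new live subsequence therefore has at most $\lceil R/2\rceil$ runs.

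*Conclusion.* Perform $j$ halving steps. Inserting a junk letter adds at most two runs, so the whole word then has at most
$$N/2^j+1+2j(\delta'N+C')$$
runs. Its weight is still at most $N$. Apply Lemma 1 with parameter $\delta/(2b)$, and let $C''$ be its constant. Choose first $j$ and then $\delta'$ so that $C''(2^{-j}+2j\delta')\le\delta/(2b)$. The final weight is at most $(\delta/b)N+O(1)$. ∎

**Lemma 3 (Prefix Products).** *For every finite group $G$, there are two gadgets with the following property. For every $K\ge\log n$, running the first $K$ times and then the second computes all prefix products of $x\in G^n$. If $G$ is solvable, one gadget run once suffices.*

*Proof.* Embed $G$ in some $S_k$. The first gadget applies Lemma 2 with $\delta=1/2$ and updates an accumulated frame. After $K$ repetitions, at most $2C+1$ non-identity letters remain. The second gadget numbers them using threshold tests. For each number and each group element, it then tests whether that pair has occurred. This determines $y_1\cdots y_i$, and (1) gives the answer.

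The solvable case is classical (Straubing, 1979). Take a proper normal subgroup $H$ such that $G/H$ is cyclic, of order $q$ and generated by $gH$. Write $x_i\in g^{e_i}H$ and set $F_i=g^{(e_1+\dots+e_i)\bmod q}$. Then every $y_i$ lies in $H$, and we recurse. ∎

## 4 Log-Squared Depth Enables Tracking Any Finite Group

Earlier log-depth constructions combine neighboring subproducts in a binary tree. They do not apply to our model, for two reasons:

1. Retrieving a neighbor requires attention to single out one position. They achieve this with hard attention (Merrill and Sabharwal, 2025) or with parameters that grow with $n$ (Liu et al., 2023; Brösamle and Eckstein, 2026). A fixed global softmax head gives every position weight $\Theta(1/n)$.
2. The uniform construction uses layer-norm with $\varepsilon=0$, which magnifies arbitrarily small signals in one step (cf. Chiang and Cholak, 2022).

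Lemma 3 avoids retrieval altogether. Each of its counting instructions can be executed by $O(\log n)$ layers that each magnify by a constant factor.

**Theorem 1 (Group Tracking).** *For every finite group $G$ and every $\varepsilon>0$, there are a universal softmax transformer and a constant $c_G$ with the following property. For $n\ge2$, after any number of repetitions exceeding $c_G\log^2n$, it assigns probability at least $0.99$ to the correct prefix product at every position of every $x\in G^n$. If $G$ is solvable, $c_G\log n$ repetitions suffice. It uses only uniform global attention and no positional encodings.*

The proof is in Appendix B. The same bound follows for every language whose automaton has letters acting as permutations.

## 5 Non-Solvable Groups Require Log-Squared Depth

Three earlier approaches give unconditional depth limitations, and each stops short of what we need:

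1. Hahn (2020) bounds the influence of one token on a fixed softmax transformer. Keeping track of depth in that argument gives $\Omega(\log n)$. It applies equally to parity, so by Theorem 1 it can give no more.
2. Chen et al. (2024) allow arbitrarily sharp attention, but reach only depth about $\log\log n$. Their communication argument needs a task with a large state.
3. For commutative recurrent layers, depth has been related to the derived series (Heo et al., 2026; Shikder et al., 2026). There, one step of the series costs about one layer.

We show that, for softmax transformers, each step of the derived series costs $\Omega(\log n)$ layers, and that these costs add up over $\Omega(\log n)$ steps.

**Theorem 2 (Cost of the Derived Series).** *There is an absolute constant $c>0$ with the following property. Fix a finite group $G$, a head dimension $m_0$, a string $u$, and nonempty code words $w_g$ $(g\in G)$ of a common length. Let $0\le\ell\le(\log n)/20$ be an integer. Let $T$ be any softmax transformer with $d$ layers and scale $B\le n^c$ such that*
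$$d\log B\le c\,(\ell+1)\log n .$$
*Draw $x\in G^n$ uniformly and run $T$ on $u\,w_{x_1}\cdots w_{x_n}v$, where $v$ is any string independent of $x$. Let $Y$ be a continuation of at most $n^{c(\ell+1)}$ tokens, sampled at temperature at least $n^{-c(\ell+1)}$. Let $h$ be an independent uniform element of $G^{(\ell)}$. Then*
$$(Y,\;x_1\cdots x_n)\quad\text{and}\quad(Y,\;x_1\cdots x_n\,h)$$
*have total variation distance $O(n^{-1/3})$. The implied constant depends only on the fixed data.*

In particular, no function of $Y$ predicts the product with probability above $1/|G^{(\ell)}|+O(n^{-1/3})$. The weights of $T$ may depend on $n$ and need not be shared across layers.

*Proof sketch (full proof in Appendix C).* We represent the key–value cache of a prefix as a point in a normed space. In a suitable norm, appending a fixed string is almost a translation: it distorts differences by a relative error of about $1/n$.

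The cache can be described very accurately with few bits. An entropy argument then finds a length at which most prefixes $x$ have a partner $x'$ such that $xg$ and $x'1$ have the same product and nearly the same cache. The map $x\mapsto x'$ multiplies the product by $g$, and it too is almost a translation.

Translations commute, so each level of nested commutators of these maps shrinks the movement of the cache by a factor $n^{\Omega(1)}$. After $\ell$ levels, the cache moves by $n^{-\Omega(\ell)}$, while the product can still move by any element of $G^{(\ell)}$. But $d$ layers magnify a difference by at most $B^{O(d)}$. ∎

The contraction of commutators near the identity goes back to Zassenhaus and was used along the derived series by Ghys (1993). Deducing almost-invariance from slow entropy growth follows Kaimanovich and Vershik (1983). Nested commutators in non-solvable groups also underlie Barrington's (1989) theorem.

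Taking $\ell=0$ and $\ell=\lfloor(\log n)/20\rfloor$, and combining with Theorem 1, gives our main result.

**Corollary 2.1 (Exact Depth).** *Universal softmax transformers with bounded positional encodings track a nontrivial finite group $G$ in optimal depth $\Theta(\log n)$ if $G$ is solvable, and $\Theta(\log^2n)$ otherwise. At depth $o(\log^2n)$, their accuracy on random inputs is at most $1/|G^{(\infty)}|+O(n^{-1/3})$. For $A_5$, this is $1/60+O(n^{-1/3})$.*

The lower bound extends to all regular languages that Barrington's theorem shows to be $\mathsf{NC}^1$-complete. The proof is in Appendix D.

**Corollary 2.2 (Regular Languages).** *Suppose the syntactic monoid of a regular language contains a non-solvable group. Then no universal softmax transformer with bounded positional encodings recognizes it with error at most $1/3$ in depth $o(\log^2n)$.*

**Fixed depth and bounded context.** Neither theorem needs the depth to vary at inference time. We can therefore solve for $n$ in terms of $d$.

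**Corollary 2.3 (Context Length).** *Fix a non-solvable group, a head dimension, and a sufficiently large scale. The greatest length at which some $d$-layer softmax transformer tracks the group is $2^{\Theta(\sqrt d)}$.*

## 6 Trading Depth for Width, Weight Size, or Chain of Thought

**Larger layers save a factor of $\log B$.** Wider layers and larger weights can replace several magnification steps by one. Theorem 2 shows that, up to constants, they can do no better.

**Theorem 3 (Depth–Scale Tradeoff).** *Fix a non-solvable group $G$ and a head dimension. There is a constant $B_0$ such that, for $B_0\le B\le n^c$, the least depth at which a softmax transformer of scale $B$ tracks $G$ at length $n$ is*
$$\Theta\!\left(\frac{\log^2n}{\log B}\right).$$

The proof is in Appendix D. Thus, at fixed head dimension, logarithmic depth is attainable exactly when the scale is $n^{\Omega(1)}$.

**Chain of thought does not replace depth.** With hard attention, $O(n)$ chain-of-thought steps suffice for every regular language (Merrill and Sabharwal, 2024). Theorem 2 allows an arbitrary suffix $v$ and a long sampled continuation, so the softmax case is different.

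**Corollary 2.4 (Chain of Thought).** *A softmax transformer of fixed scale and head dimension and of depth $o(\log^2n)$ has accuracy at most $1/60+O(n^{-1/3})$ on random $A_5$ inputs. This holds with any amount of padding and polynomially many sampled chain-of-thought steps.*

## 7 Conclusion

We have determined the depth at which looped softmax transformers track each finite group, and with it an unconditional separation between solvable and non-solvable state tracking. The usual idealizations of attention and layer-norm hide at least a logarithmic factor of depth on this task.

It would be interesting to extend the tradeoff to polylogarithmic head dimension and to unmasked heads. Another question is whether training discovers anything like the thinning algorithm of Section 3.

## Limitations

Our lower bound is asymptotic. Its proof absorbs a factor $(\log n)^{O(m_0)}$, so it gives no numerical prediction at practical lengths. It does not conflict with the measurements of Merrill and Sabharwal (2025).

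We assume real arithmetic and $\varepsilon>0$. We do not cover constructions that exploit rounding, or greedy decoding from arbitrarily small logit gaps. The result says nothing about hard attention or about $\mathsf{TC}^0$ versus $\mathsf{NC}^1$. Finally, our upper bound covers groups and permutation automata, and we do not claim it for all regular languages.

## A Building Blocks

### A.1 Exact Register Updates

Let $\mathrm{clip}(z)=\mathsf{ReLU}(z)-\mathsf{ReLU}(z-1)$, applied coordinatewise. Fix $k$ and put $s_0=(k+2)^{-1/2}$. We say that a unit vector $\mathbf y=(s\mathbf r,s,t)$ with $s\ge s_0$ *encodes* the registers $\mathbf r\in[0,1]^k$. The residual stream also holds a constant $1$, a BoS indicator, and scratch coordinates that start at zero.

**Lemma 4 (Register Step).** *For every affine map $\mathcal A:\mathbb R^{k+2}\to\mathbb R^k$, ten sublayers can replace an encoding of $\mathbf r_i$, at every position $i$, by an encoding of $\mathrm{clip}(\mathcal A(\mathbf r_i,a_i,b_i))$. They leave the scratch coordinates at zero. Here*
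$$s_0/i\le b_i\le 1/i,\qquad a_i=b_i\sum_{j\le i}f_j,$$
*where $f_j\in[0,1]$ equals the first register at position $j$ whenever that register is $0$ or $1$. For fixed $\varepsilon$, the dimensions and weights are polynomially bounded in $k$ and the coefficients of $\mathcal A$.*

*Proof.* If the masked coordinates have a known constant norm, layer-norm only multiplies them by a known constant. The sublayers act as follows.

1. A feedforward sublayer reads $(\mathbf y,1)$, which has norm $\sqrt2$, and writes $\phi=\mathrm{clip}(sr_1/s_0)$. This equals $r_1$ when $r_1\in\{0,1\}$.
2. A uniform head reads only $\phi$. It obtains $f=\sqrt{1+\varepsilon}\,\phi/\sqrt{\phi^2+\varepsilon}$ and writes $s_0\sum_{j\le i}f_j/i$. Define $a_i$ so that this equals $sa_i$.
3. A uniform head reads only the BoS indicator and writes $s_0/i$. Define $b_i$ so that this equals $sb_i$. The bounds on $b_i$ follow from $s_0\le s\le1$.
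4. A feedforward sublayer reads $(\mathbf y,sa_i,sb_i)$. It sees $\nu s(\mathbf r,1,a_i,b_i)$ for some $\nu\ge(3+\varepsilon)^{-1/2}$. Since ReLU is positively homogeneous, it can write $\mathbf p=\Gamma\nu s(\mathbf r',1)$, where $\mathbf r'$ is the desired result. Choose the constant $\Gamma$ so that $\Gamma\nu s\ge\sqrt{1+\varepsilon}$ always holds.
5. A feedforward sublayer reads $(\mathbf p,1)$ and writes the unit vector
$$\mathbf y'=\frac{(\mathbf p,\sqrt{1+\varepsilon})}{\sqrt{\|\mathbf p\|^2+1+\varepsilon}} .$$
It encodes $\mathbf r'$, because its scale is $\big(\|\mathbf r'\|^2+1+(1+\varepsilon)/(\Gamma\nu s)^2\big)^{-1/2}\ge s_0$.

The next four sublayers repeat steps 4, 3, 2 and 1 with negated outputs. This erases their results by recomputation, as in Merrill and Sabharwal (2025). The last sublayer reads $(\mathbf y,\mathbf y')$, which has norm $\sqrt2$. It adds $\mathbf y'-\mathbf y$ to the first slot and $-\mathbf y'$ to the second. ∎

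### A.2 Stability of the Cache

Consider a transformer with $d$ layers and scale $B$, and number its sublayers $t=1,\dots,2d$. For a token string $u$ of length $N$ and each global head, define
$$\Phi(\mathbf q)=\sum_{j\le N}e^{\mathbf q\cdot\mathbf k_j}(1,\mathbf v_j),\qquad\|\mathbf q\|\le\sqrt{\ln B}.$$
The **cache** $\sigma(u)$ is the tuple of these functions. For a parameter $\lambda\ge2$, we give such tuples the norm
$$\|\sigma\|=\max_t\ \lambda^{-(t-1)}\max_{\Phi\text{ in sublayer }t}\ \sup_{\mathbf q}\|\Phi(\mathbf q)\| .$$

**Lemma 5 (Stability).** *There are $C,\lambda=B^{O(1)}$, with absolute exponents, such that appending one token changes the cache by at most $C$ and the following holds. Let $u,u'$ have length $N$ and agree in their last $L\le N/2$ tokens. Put*
$$\xi=\theta^L+\|\sigma(u)-\sigma(u')\|/N .$$
*Then for every nonempty string $z$,*
$$\big\|\sigma(uz)-\sigma(u'z)-(\sigma(u)-\sigma(u'))\big\|\le C^2|z|\,\xi ,$$
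*and the final logits on $uz$ and $u'z$ differ by at most $C^2\lambda^{2d}\xi$.*

*Proof.* Compare the runs on $uz$ and $u'z$. Let $D_i^t$ be the distance between their residual streams at position $i$ after sublayer $t$. Set $e_i=\max_{t\ge0}\lambda^{-t}D_i^t$. Let $\rho_i$ be the distance between the caches of the two prefixes of length $i$.

Layer-norm is $\varepsilon^{-1/2}$-Lipschitz and its output has norm at most $1$. Every factor $e^{\mathbf q\cdot\mathbf k}$ lies in $[1/B,B]$. So there is $C=B^{O(1)}$, independent of $\lambda$, that bounds the norm of the unembedding and satisfies the following.

- **(a)** $e_i\le C$, since each sublayer adds a vector of norm $B^{O(1)}$.
- **(b)** Position $j$ contributes a term of norm at most $C$ to the cache. Its contributions in the two runs differ by at most $Ce_j$.
- **(c)** $D_i^t\le C\big(D_i^{t-1}+\lambda^{t-1}\rho_{i-1}/i+\sum_{1\le s<i}\theta^{2s}D_{i-s}^{t-1}\big)$.

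To check (c), write a head's output as $\mathbf S/Z$ and use
$$\left\|\frac{\mathbf S}{Z}-\frac{\mathbf S'}{Z'}\right\|\le\frac{\|\mathbf S-\mathbf S'\|+\|\mathbf S'/Z'\|\,|Z-Z'|}{Z}.$$
Here $\mathbf S'/Z'$ is an average of values, so its norm is $B^{O(1)}$. For a global head, $Z\ge i/B$. The pair $(Z,\mathbf S)$ is the term of position $i$ plus $\Phi(\mathbf q_i)$, where $\Phi$ belongs to the first $i-1$ positions and is $iB^{O(1)}$-Lipschitz. For a local head, $Z\ge1/B$, and the term at lag $s$ has coefficient at most $B\theta^{2s}$. A feedforward sublayer contributes only the first term of (c).

Put $N_0=N-L$. For $i>N_0$, the tokens agree, so $D_i^0=0$. Dividing (c) by $\lambda^t$ gives
$$e_i\le\frac C\lambda\Big(e_i+\frac{\rho_{i-1}}i+\sum_{1\le s<i}\theta^{2s}e_{i-s}\Big).\tag{2}$$
Take $\lambda=2C(1+C+B)$, and define
$$E_j=\theta^{\min(j,N)-N_0}+\rho_N/N,\qquad A=\max_j e_j/E_j .$$

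We claim that $A\le C$. If the maximum occurs at some $j\le N_0$, then $E_j\ge1$ and (a) applies. Suppose instead that it occurs at $i>N_0\ge N/2$.

By (b), $\rho_{i-1}\le\rho_N+C\sum_je_j$. The sum runs over $i\le j\le N$ if $i\le N$, and over $N<j<i$ otherwise. In either case it has at most $i$ terms, each with $E_j\le E_i$. Hence $\rho_{i-1}/i\le(2+CA)E_i$. Also $E_{i-s}\le\theta^{-s}E_i$, so the last sum in (2) is at most $BAE_i$. Therefore
$$A\le\frac C\lambda\big(2+(1+C+B)A\big)=\frac{2C}\lambda+\frac A2 ,$$
which gives $A\le1$. This proves the claim.

For $j>N$ we have $E_j=\xi$, and so $e_j\le C\xi$. Summing (b) over the positions of $z$ gives the first conclusion. The second follows from $D_j^{2d}\le\lambda^{2d}e_j$. ∎

### A.3 Describing the Cache with Few Bits

The next lemma uses polynomial approximation of the exponential, as in fast attention algorithms (Alman and Song, 2023).

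**Lemma 6 (Covering).** *Fix $m_0$ and let $0<\eta<1$. The strings of length $N$ can be partitioned into $2^H$ classes of cache diameter at most $\eta$, where*
$$H=O\big(dB\log^{m_0+1}(NB/\eta)\big).$$

*Proof.* Rescale queries and keys so that $\|\mathbf q\|\le1$ and $\|\mathbf k_j\|\le\ln B$. For $p\ge2e\ln B$, truncating the series of $e^{\mathbf q\cdot\mathbf k_j}$ at degree $p$ causes error at most $B2^{-p}$. So some $p=\Theta(\log(NB/\eta))$ gives polynomials that approximate every $\Phi$ within $\eta/4$.

Each head has at most $P=(m_0+1)(p+1)^{m_0}$ scalar coefficients, of magnitude at most $NB^{O(m_0)}$. Record each coefficient up to an interval of length $\eta/(2P)$, using $O(p)$ bits. Strings with equal records have caches within $\eta$. There are at most $dB$ heads. ∎

## B Group Tracking Proof

*Proof of Theorem 1.* We execute Lemma 3 using the steps of Lemma 4. Labels are stored in one-hot form, and BoS is treated as an identity letter. Suppose first that we are given $K$ with $2^{-K}\le s_0/(n+1)$.

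**One instruction.** Put the indicator of $P$ in the first register. The next step has access to $b\ge2^{-K}$ and $a=cb$, where $c$ is the prefix count.

To test $c>e$, load $\mathrm{clip}(a-eb)$ and double it $K$ times with clipping. The result is exactly the Boolean outcome.

To test $c\equiv e\pmod q$, let $e'=(-e)\bmod q$ and $\tau=(c+e')/q$. In one step, load $U=b$ and $X=(a+e'b)/q=\tau U$. Both lie in $[0,1]$. Halve $X$ a total of $K$ times, so that $X/U=2^{-K}\tau\le1$. Then apply
$$X\leftarrow2\min(X,U-X)=2X-2\,\mathrm{clip}(2X-U)$$
$K+1$ times. This iterates the tent map on $X/U$ (cf. Telgarsky, 2016). The $(j+1)$-st iterate of the tent map is $t\mapsto2\,\mathrm{dist}(2^jt,\mathbb Z)$, so we obtain $X=2U\,\mathrm{dist}(\tau,\mathbb Z)$.

This value is zero if the test holds and at least $2U/q$ otherwise. Multiplying by $q$ and doubling $K$ times, with clipping, makes it Boolean. The label update is a fixed Boolean circuit. Each instruction therefore takes $O(K)$ steps. The whole computation takes $O(K^2)$ steps, or $O(K)$ if $G$ is solvable.

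**Sharing the layers.** The schedule above is generated by a finite control with a few counters, which we implement as in Siegelmann and Sontag (1995). The control state is one-hot. A counter with value $j$ is stored as $z=2^{-j}$, updated by halving or doubling, and tested for zero by $\mathrm{clip}(2z-1)$.

For $z\in[0,1]$ and a bit $\chi$, we have $\mathrm{clip}(z+\chi-1)=\chi z$. So a constant number of steps can compute all candidate updates and keep the one selected by the control. These steps form the repeated block.

**Removing the dependence on $n$.** The control runs the computation for $K=1,2,4,\dots$. Each run reinitializes the data registers from a stored copy of the input letter. At its end, it copies the result to output registers.

The control never reads data, so all positions follow the same schedule. Runs with too small a $K$ may produce meaningless values, but these stay in $[0,1]$ and are overwritten. The first sufficient $K$ is $O(\log n)$. Its run ends within $O(\log^2n)$ repetitions, or $O(\log n)$ in the solvable case. All later runs write the same answer.

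Finally, the encoding holds the one-hot answer multiplied by some $s\ge s_0$. A sufficiently large constant unembedding gives it probability at least $0.99$. ∎

## C Lower Bound Proof

*Proof of Theorem 2.* We may assume $n$ is large. The hypotheses give $d\le\log^2n$ and $4^\ell\le n^{1/10}$. We write $\tilde O$ to hide factors $B^{O(1)}(\log n)^{O(1)}$ in which the exponent of $B$ is absolute. We take $c$ small enough that each of the finitely many such factors below is at most $n^{1/20}$.

**Setup.** Take $C$ and $\lambda$ from Lemma 5, and define
$$\eta=n^{-\log n},\quad L=\lceil B\ln(n/\eta)\rceil,\quad b=(L+1)|w_1|,\quad\kappa=\frac{2C^2b}{n},\quad J=\left\lfloor\frac1{4\kappa}\right\rfloor .$$
Then $\theta^L\le\eta/n$ and $b=\tilde O(1)$. Both $\kappa$ and $1/J$ are $\tilde O(1/n)$.

After the first $\lceil n/2\rceil$ letters of the input, mark off $J$ blocks of $L+1$ letters. They fit, because $J(L+1)\le n/8$. Call the first letter of each block *free*, and condition on all other letters. It suffices to prove the bound under every such conditioning.

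From now on, $x\in G^j$ denotes a choice of the first $j$ free letters. Write $\sigma(x)$ for the cache of the input through block $j$, and $\pi(x)$ for the product of all its group letters. Two such prefixes have the same length, at least $n/2$, and agree in their last $L$ tokens. So Lemma 5 gives, for $x,x'\in G^j$ and $g\in G$,
$$\big\|\sigma(xg)-\sigma(x'g)-(\sigma(x)-\sigma(x'))\big\|\le\kappa\big(\|\sigma(x)-\sigma(x')\|+\eta\big).\tag{3}$$
It also gives $\|\sigma(xg)-\sigma(x)\|\le Cb$.

**Step 1: Matching prefixes.** For $0\le j\le J$, let $\eta_j=(1-2\kappa j)\eta$, which is at least $\eta/2$. Call a partition of $G^j$ *admissible* if $\pi$ is constant on each cell and each cell has cache diameter at most $\eta_j$. Let $H_j$ be the least Shannon entropy of an admissible partition under the uniform distribution. Then $H_0=0$, and $H_J=\tilde O(1)$ by Lemma 6.

Take an optimal partition of $G^{j+1}$, and let $Z$ be the cell of a uniformly random $xg$. Fixing $g$ induces a partition of $G^j$. We claim that it is admissible. First, $\pi(xg)$ and $g$ determine $\pi(x)$. Second, if $\|\sigma(x)-\sigma(x')\|>\eta_j$, then (3) gives
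$$\|\sigma(xg)-\sigma(x'g)\|>(1-\kappa)\eta_j-\kappa\eta\ge\eta_{j+1}.$$
This proves the claim. Hence $H(Z\mid g)\ge H_j$, and so
$$I(Z;g)\le H_{j+1}-H_j .$$

Summing over $j$ shows that $I(Z;g)\le H_J/J=\tilde O(1/n)$ for some $j<J$. Fix this $j$. By Pinsker's inequality, the laws of $Z$ given any two values of $g$ are within total variation distance $\delta=\tilde O(n^{-1/2})$.

For each $g$, pair as many words $xg$ as possible with words $x'1$ in the same cell. This defines a partial injection $\mu_g:x\mapsto x'$ of $G^j$. Its domain and range each omit at most a $\delta$ fraction of $G^j$. By admissibility,
$$\pi(\mu_gx)=\pi(x)\,g,\qquad\|\sigma(xg)-\sigma((\mu_gx)1)\|\le\eta.\tag{4}$$

**Step 2: The matchings are almost translations.** For a partial map $\alpha$ of $G^j$, define its *displacement* by $D_\alpha(x)=\sigma(\alpha x)-\sigma(x)$.

Let $x,y$ lie in the domain of $\mu_g$. Put $\mathbf a=\sigma(x)-\sigma(y)$ and $\mathbf a'=\sigma(\mu_gx)-\sigma(\mu_gy)$. Applying (3) twice and (4) twice gives
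$$\|\mathbf a'-\mathbf a\|\le\kappa(\|\mathbf a\|+\|\mathbf a'\|+2\eta)+2\eta .$$
Since $\kappa\le1/4$ and $\|\mathbf a'\|\le\|\mathbf a\|+\|\mathbf a'-\mathbf a\|$, it follows that
$$\|\mathbf a'-\mathbf a\|\le4\kappa\big(\|\mathbf a\|+\eta/\kappa\big).$$
By symmetry, the same holds for $\mu_g^{-1}$.

Now let $\alpha$ be a composition of $p\le1/(4\kappa)$ maps of the form $\mu_g^{\pm1}$. Each map multiplies $\|\mathbf a\|+\eta/\kappa$ by at most $1+4\kappa$. Summing the changes, and using $(1+4\kappa)^p-1\le8\kappa p$, we obtain
$$\|D_\alpha(x)-D_\alpha(y)\|\le8p\big(\kappa\|\sigma(x)-\sigma(y)\|+\eta\big)\tag{5}$$
whenever $\alpha$ is defined at both $x$ and $y$.

**Step 3: Commutators barely move the cache.** The *level-0 words* are the maps $\mu_g$. The *level-$(i+1)$ words* are the compositions $\alpha\beta\alpha^{-1}\beta^{-1}$ of level-$i$ words $\alpha,\beta$, applied from left to right. A level-$i$ word has length $4^i$. Let $\Delta_i$ be the largest norm of a displacement of a level-$i$ word. By (4), $\Delta_0\le2Cb+\eta\le n^{1/4}$.

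Suppose $\alpha\beta\alpha^{-1}\beta^{-1}$ passes through the points $y_0,y_1,y_2,y_3,y_4$. Then $\alpha y_3=y_2$ and $\beta y_4=y_3$, so
$$\sigma(y_4)-\sigma(y_0)=\big(D_\alpha(y_0)-D_\alpha(y_3)\big)+\big(D_\beta(y_1)-D_\beta(y_4)\big).$$
The caches of $y_0$ and $y_3$ are within $3\Delta_i$, and so are those of $y_1$ and $y_4$. For $i<\ell$, (5) therefore gives
$$\Delta_{i+1}\le16\cdot4^i(3\kappa\Delta_i+\eta)\le n^{-1/2}\Delta_i+16n^{1/10}\eta .$$
Consequently,
$$\Delta_\ell\le n^{1/4-\ell/2}+32n^{1/10}\eta\le2n^{1/4-\ell/2}.\tag{6}$$

**Step 4: Commutators still move the product.** By (4), a word in the maps $\mu_g^{\pm1}$ multiplies $\pi$ on the right by the corresponding word in $G$. Call that element its *value*.

The values of level-$i$ words generate $G^{(i)}$. Indeed, they form a conjugation-invariant set. Modulo the normal subgroup generated by their commutators they commute, so the claim follows by induction on $i$.

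Thus every $h\in G^{(\ell)}$ is a product of at most $|G|$ values of level-$\ell$ words. Composing these words gives a partial injection $\omega_h$ of $G^j$. It is undefined on at most a fraction $|G|4^\ell\delta=O(n^{-1/3})$ of $G^j$. Where it is defined, (6) gives
$$\pi(\omega_hx)=\pi(x)h,\qquad\|\sigma(\omega_hx)-\sigma(x)\|=O(n^{1/4-\ell/2}).$$

**Step 5: The output does not notice.** Follow $x$ and $\omega_hx$ by any common continuation. By Lemma 5, the logits at every later position differ by at most
$$C^2\lambda^{2d}\big(\eta/n+O(n^{-3/4-\ell/2})\big)=O\big(\lambda^{2d}n^{-(\ell+1)/2}\big).$$
We have $\lambda^{2d}=B^{O(d)}\le n^{O(c)(\ell+1)}$, with absolute constants in the exponents.

Changing the logits by at most $\zeta$ changes the distribution at temperature $\tau$ by $O(\zeta/\tau)$ in total variation. Couple the two generated continuations token by token. For small enough $c$, the probability that they ever differ is
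$$O\big(n^{(O(c)-1/2)(\ell+1)}\big)=O(n^{-1/3}).$$

Now also fix the free letters after block $j$. Let $r$ be the product of all letters after that block, and let $Y_x$ be the continuation generated for the prefix $x$. Extend $\omega_h$ arbitrarily to a bijection of $G^j$. For uniform $x$, the pair $(Y_x,\pi(x)r)$ has the same law as $(Y_{\omega_hx},\pi(\omega_hx)r)$. By the above, this law is within $O(n^{-1/3})$ of that of $(Y_x,\pi(x)hr)$.

Finally, average over $h\in G^{(\ell)}$. We have $\pi(x)hr=\pi(x)r\cdot r^{-1}hr$. Since $G^{(\ell)}$ is normal, $r^{-1}hr$ is again uniform on $G^{(\ell)}$ and independent of $(x,Y_x)$. ∎

## D Proofs for Regular Languages and the Depth–Scale Tradeoff

*Proof of Corollary 2.2.* Passing to the end of the derived series, we find a nontrivial group $G=[G,G]$ inside the syntactic monoid.

We first construct code words of equal length. Write each $g\in G$ as a nonempty product of commutators, and spell out each factor by a nonempty string. Call the result $p_g$. Rearranging every $aba^{-1}b^{-1}$ into $aa^{-1}bb^{-1}$ gives a string $p'_g$ of the same length that represents the identity of $G$. The strings
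$$w_g=p_g\prod_{g'\ne g}p'_{g'}$$
have a common length, and $w_g$ represents $g$.

Choose $g\ne g'$ in $G$ and a context $(u,v)$ that distinguishes them. Membership of $u\,w_{x_1}\cdots w_{x_n}v$ depends only on $x_1\cdots x_n$, and it differs for the products $g$ and $g'$. Each product occurs with probability $1/|G|$.

Apply Theorem 2 with $\ell=\lfloor(\log n)/20\rfloor$. At depth $o(\log^2n)$, the acceptance probabilities conditioned on these two products differ by $o(1)$. A recognizer needs them to differ by at least $1/3$. ∎

*Proof of Theorem 3.* The lower bound is Theorem 2 with $\ell=\lfloor(\log n)/20\rfloor$.

For the upper bound, unroll the construction of Appendix B for a single sufficient $K=O(\log n)$, omitting the control. Let $D\le n$ be a power of two, and take $K$ divisible by $\log D$.

A sequence of $\log D$ halvings, or of $\log D$ clipped doublings, is a single step with coefficient $1/D$ or $D$. A sequence of $\log D$ tent maps is piecewise linear, with breakpoints at the multiples of $U/D$. It is therefore a linear combination, with coefficients at most $2D$ in magnitude, of the $D$ values
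$$\mathrm{clip}(X-jU/D),\qquad0\le j<D .$$
It takes two steps using $O(D)$ registers.

Each instruction now takes $O(\log n/\log D)$ layers, and there are $O(\log n)$ instructions. By Lemma 4, the scale is $O(D^{O(1)})$. Each head needs only one value coordinate and has zero queries and keys. For $B\ge B_0$, we can thus choose $D=B^{\Omega(1)}$ while keeping the scale at most $B$. ∎
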